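\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Invariant Measure of Fractional Langevin Monte Carlo:\\
A Short Proof by Comparing Distribution Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional Langevin Monte Carlo rests on a theorem of \c{S}im\c{s}ekli (2017): a scalar
stochastic differential equation with $\alpha$-stable noise and a suitable non-local drift
leaves a prescribed density invariant, and it has no other invariant distribution if the
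drift is Lipschitz. We give a short and complete proof. Instead of densities we compare
distribution functions, and we examine the point where their difference is largest. This one
step gives both invariance and uniqueness. It needs only It\^o's formula and calculus, and it
makes the Lipschitz hypothesis unnecessary.
\end{abstract}

\section{Introduction}

Langevin samplers draw from a target $\pi\propto\phi=\exp(-U)$ by simulating a stochastic
differential equation (SDE) that has $\pi$ as its equilibrium. In Fractional Langevin Monte
Carlo \citep{simsekli}, the noise is a symmetric $\alpha$-stable L\'evy motion $L^\alpha$ with
$\alpha\in(1,2]$, and the SDE on $\R$ is
\begin{equation}\label{eq:sde}
dX_t=b(X_{t-})\,dt+dL^\alpha_t,\qquad
b=\frac{\D^{\alpha-2}\{-\phi\,U'\}}{\phi}=\frac{\D^{\alpha-2}\phi'}{\phi},
\end{equation}
where $\D^\gamma$ is the Riesz derivative. Theorem~1 of that paper, which justifies the method,
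makes two assertions. The target $\pi$ is invariant for the Markov process that solves
\eqref{eq:sde}, and it is the only invariant distribution when $b$ is Lipschitz.

The original argument checks that $\pi$ solves the stationary fractional Fokker--Planck
equation and refers to \citet{schertzer} for the rest. As \citet[Remark~3.3]{oechsler} points
out, this leaves two steps unproved. A stationary solution of that equation must be shown to be
invariant for the process, and the uniqueness argument in the cited reference is heuristic.

The usual ways to supply these steps take substantial theory. For invariance, one combines
well-posedness of the martingale problem with Echeverr\'ia's theorem
\citep[Section~4.9]{ek}, or one needs the test functions to be a core of the generator, which
\citet{kms} take as a hypothesis. For uniqueness, one proves the strong Feller property and
irreducibility, as \citet{zhang} do through heat kernel estimates. The closest rigorous work is
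that of \citet{hmw}. Starting from detailed estimates of $b$, they obtain well-posedness,
invariance, uniqueness and exponential ergodicity in every dimension, for radial potentials
that satisfy monotonicity and tail conditions.

Here we prove both assertions directly, with none of these tools. The distribution function
$F$ of $\pi$ satisfies a linear equation with no zero-order term. A smoothed distribution
function of $X_t$ satisfies nearly the same equation, with a time derivative added. A
maximum principle then shows that the two agree.

The ingredients have precedents. The integrated form of the drift is used by
\citet[equation~(1.5)]{hmw} for $\alpha\le1$, and versions for other L\'evy noises appear in
\citet{oechsler} and \citet{kms}. Applying a comparison principle to the primitive of a density
is an established method for non-local equations \citep{bkm}, and perturbing a solution into a
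strict supersolution is classical. The operator that acts on distribution functions is the
generator of the Siegmund dual \citep{siegmund,kolokoltsov}. This duality suggested the proof,
although no dual process appears in it. Our contribution is the combination of these ideas into
one short argument for \eqref{eq:sde}, which we have not found in the literature.

\section{Technical Background}

\textbf{Riesz derivatives:}
The operator $\D^\gamma$ multiplies the Fourier transform by $|\omega|^\gamma$. For integrable
$\phi$, the numerator $\D^{\alpha-2}\phi'$ in \eqref{eq:sde} is therefore the tempered
distribution whose transform is the continuous function
$i\omega|\omega|^{\alpha-2}\hat\phi(\omega)$. When this distribution is a continuous function,
we identify it with that function.

\medskip\noindent
\textbf{The generator of the noise:}
We normalize $L^\alpha$ by $\E\exp(i\omega L^\alpha_t)=\exp(-t|\omega|^\alpha)$. For a bounded
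$C^2$ function $f$, set $\Lop f=f''$ if $\alpha=2$, and
\[
\Lop f(x)=\kappa_\alpha\int_0^\infty\frac{f(x+z)+f(x-z)-2f(x)}{z^{1+\alpha}}\,dz
\qquad\text{if }\alpha<2 .
\]
The constant $\kappa_\alpha>0$ is the one for which $\Lop=-\D^\alpha$ on $C_c^\infty$. The
function $\Lop f$ is continuous, and $\Lop$ commutes with translations and reflections. Two
further properties can be read off the definition. First,
\begin{equation}\label{eq:max}
\Lop f(x)\le0\quad\text{if $f$ has a global maximum at $x$.}
\end{equation}
Second, $\Gamma(f):=\Lop(f^2)-2f\Lop f$ equals $2(f')^2$ for $\alpha=2$, and it equals
$\kappa_\alpha\int_\R(f(\cdot+z)-f)^2|z|^{-1-\alpha}dz$ for $\alpha<2$. Hence
\begin{equation}\label{eq:gamma}
\Gamma(f)>0\text{ on $\R$}\quad\text{if $f'>0$ on $\R$.}
\end{equation}

\medskip\noindent
\textbf{Solutions and It\^o's formula:}
A \emph{solution} of \eqref{eq:sde} is a real-valued c\`adl\`ag process $(X_t)_{t\ge0}$,
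adapted to a filtration for which $L^\alpha$ is a L\'evy process, such that
$X_t=X_0+\int_0^tb(X_{s-})\,ds+L^\alpha_t$ for all $t$. Suppose that $b$ is continuous, and
let $f$ be smooth with $f'$ compactly supported. By It\^o's formula
\citep[Theorem~4.4.7]{applebaum}, $f(X_t)-\int_0^t(\Lop f+bf')(X_s)\,ds$ is a local
martingale. It is bounded on bounded time intervals, so it is a martingale. The function
$\Lop f+bf'$ is bounded and continuous, and $X$ has no fixed jump times. Therefore
$t\mapsto\E f(X_t)$ is $C^1$, with
\begin{equation}\label{eq:ito}
\frac{d}{dt}\,\E f(X_t)=\E\bigl[\Lop f(X_t)+b(X_t)f'(X_t)\bigr].
\end{equation}

\section{Invariance and Uniqueness}

As in the original theorem, the state space is $\R$ and $\alpha\in(1,2]$. That theorem does
not specify the regularity of $U$, but its drift involves $U'$ and its proof applies
$\D^\alpha$ to the density. We make the setting explicit as follows.

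\begin{assumption}\label{H}
$U\in C^1(\R)$ and $Z:=\int_\R\phi(x)\,dx<\infty$.
\end{assumption}

Under \textbf{H}\ref{H} the drift is automatically continuous (Lemma~\ref{lem:F}). Our result
is the following, and its proof is in the supplementary document below.

\begin{thm}\label{thm:main}
Assume \textbf{H}\ref{H}. Let $X$ be a solution of \eqref{eq:sde} such that either
\begin{enumerate}
\item[(a)] $X_0$ has law $\pi$, or
\item[(b)] the law of $X_t$ does not depend on $t$.
\end{enumerate}
Then $X_t$ has law $\pi$ for every $t\ge0$. In particular, for any Markov process that solves
\eqref{eq:sde}, $\pi$ is an invariant probability measure and there is no other.
\end{thm}

The last sentence follows by starting the process from $\pi$, which is case (a), and from an
arbitrary invariant probability measure, which is case (b). Thus Theorem~\ref{thm:main}
contains both assertions of \citet[Theorem~1]{simsekli}. Remark~\ref{rem:rough} extends it to
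every continuous $U$ for which $\phi$ is integrable and $b$ is continuous, so the Lipschitz
case needs no separate smoothness of $U$.

Dropping the Lipschitz hypothesis is useful: for $\alpha<2$ it already fails for a Gaussian
target, whose drift grows at least like $|x|^{-\alpha}/\phi(x)$ \citep[Lemma~2.4]{hmw}. Like the
original statement, Theorem~\ref{thm:main} concerns a given solution and does not assert that
one exists. For Lipschitz $b$, Picard iteration gives a unique solution, and it is Markov.

\section{Conclusion and Future Directions}

Invariance and uniqueness for the fractional Langevin equation are two cases of one maximum
principle for distribution functions. The proof requires no transition density, no Lyapunov
function, no growth bound on the drift and no uniqueness theorem for the SDE. It does rely on
the order of the real line, so it does not cover the vector-valued extension that
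\citet{simsekli} announces without proof. It also gives no rate of convergence. Two natural
questions are whether a time-dependent barrier yields such a rate, and whether the same
comparison bounds the bias caused by an approximate drift.

\newpage
\begin{center}\Large\bfseries Supplementary Document\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem~\ref{thm:main}}

Let $F(y)=\pi((-\infty,y])$. It is a bounded $C^2$ function with $F'=\phi/Z>0$. We begin by
rewriting the definition of the drift in terms of $F$.

\begin{lemma}\label{lem:F}
$bF'=\Lop F$. In particular, $b$ is continuous.
\end{lemma}

\begin{proof}
Formally, $bF'=\D^{\alpha-2}F''=-\D^\alpha F$. To justify this, take $g\in C_c^\infty$ and put
$u=\D^{\alpha-2}g'$. Both $\hat u$ and $\omega\hat u$ are integrable, so $u$ vanishes at
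infinity and $u'=-\D^\alpha g=\Lop g$. The symmetry of $\Lop$, an integration by parts and
Parseval's identity give, in this order,
\[
\int g\,\Lop F=\int F\,\Lop g=-\int F'u=\frac1Z\,\langle\D^{\alpha-2}\phi',g\rangle .
\]
Hence $\Lop F=Z^{-1}\D^{\alpha-2}\phi'=bF'$.
\end{proof}

\subsection{The comparison argument}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $T>0$ and $\theta>0$. Since the paths of $X$ are c\`adl\`ag, we can choose $R>0$ with
\begin{equation}\label{eq:R}
\Prob\Bigl(\inf_{t\le T}X_t<-R\Bigr)\le\theta,\qquad F(R)\ge1-\theta .
\end{equation}

\emph{A barrier.} Let $B=F+\theta F(1-F)$, so that $F\le B\le F+\theta$. By Lemma~\ref{lem:F}
and \eqref{eq:gamma},
\[
\Lop B-bB'=-\theta\,\Gamma(F)<0 .
\]
Put $b_\eps(y)=\min_{[y-\eps,y]}b$. As $\eps\to0$, $b_\eps\to b$ uniformly on $[-R,R]$. So for
all small $\eps>0$,
\begin{equation}\label{eq:barrier}
\Lop B-b_\eps B'<0\quad\text{on }[-R,R].
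\end{equation}

\emph{The smoothed distribution function.} For such an $\eps$, take a smooth nondecreasing
$\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\eps,\infty)$. Define
$G(t,y)=\E\,\chi(y-X_t)$. This function is jointly continuous and smooth in $y$, and
\begin{equation}\label{eq:sandwich}
\Prob(X_t\le y-\eps)\le G(t,y)\le\Prob(X_t<y).
\end{equation}
Apply \eqref{eq:ito} to $f(x)=\chi(y-x)$. With $\Lop$ acting on the variable $y$, we get
\begin{equation}\label{eq:G}
\partial_tG=\Lop G-\E\bigl[b(X_t)\,\chi'(y-X_t)\bigr]\le\Lop G-b_\eps\,\partial_yG ,
\end{equation}
because $\chi'(y-X_t)$ is nonnegative and vanishes unless $X_t\in[y-\eps,y]$.

\emph{The maximum.} We claim that $G-B\le\theta$ on $[0,T]\times\R$. For $|y|\ge R$ this
follows from \eqref{eq:R} and \eqref{eq:sandwich}. If the claim fails, $G-B$ therefore attains
a positive maximum over $[0,T]\times\R$ at some $(t,y)$ with $|y|<R$. At this point
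$\partial_tG\ge0$. Indeed, in case (a) we have $G(0,\cdot)\le F\le B$, which forces $t>0$, and
in case (b) $G$ does not depend on $t$. At the same point $\partial_yG=B'$, and
$\Lop G\le\Lop B$ by \eqref{eq:max}. Now \eqref{eq:G} and \eqref{eq:barrier} give the
contradiction
\[
0\le\partial_tG\le\Lop G-b_\eps\,\partial_yG\le\Lop B-b_\eps B'<0 .
\]

By the claim and \eqref{eq:sandwich}, $\Prob(X_T\le y)\le F(y+\eps)+2\theta$ for every $y$.
Letting $\eps\to0$ and then $\theta\to0$ gives $\Prob(X_T\le y)\le F(y)$. The process $-X$
solves \eqref{eq:sde} with potential $U(-x)$ and noise $-L^\alpha$, and it satisfies the
corresponding hypothesis (a) or (b). The same bound for $-X$ reads
$\Prob(X_T\ge y)\le1-F(y)$. The two probabilities sum to at least $1$, so
$\Prob(X_T\le y)=F(y)$.
\end{proof}

\begin{remark}[Rougher potentials]\label{rem:rough}
Theorem~\ref{thm:main} also holds if $U$ is only continuous, $\phi$ is integrable, and
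$\D^{\alpha-2}\phi'=b\phi$ with $b$ continuous. The proof needs only a $C^2$ function $B$ with
$F\le B\le F+\theta$ and $\Lop B-bB'<0$ on $[-R,R]$. To construct one, let $F_\eta=F*\rho_\eta$,
where $\rho_\eta$ is a smooth probability density supported in $[-\eta,0]$. The last two
equalities in the display of Lemma~\ref{lem:F}, with $g=\rho_\eta(y-\cdot)$, give
$\Lop F_\eta=(bF')*\rho_\eta$. Hence $\Lop F_\eta-bF_\eta'\to0$ locally uniformly as
$\eta\to0$. For $B=F_\eta+\theta F_\eta(1-F_\eta)$ we have
\[
\Lop B-bB'=(1+\theta-2\theta F_\eta)(\Lop F_\eta-bF_\eta')-\theta\,\Gamma(F_\eta).
\]
The derivatives $F_\eta'$ are bounded away from $0$ on $[-R-1,R+1]$, uniformly in $\eta\le1$,
so the same is true of $\Gamma(F_\eta)$ on $[-R,R]$. Also $F_\eta\ge F$ and $F_\eta\to F$
uniformly. Thus $B$ has both required properties for small $\eta$.
\end{remark}

\end{document}
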